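# The Complexity of Teaching Circuits Interactively

Claude

*Autonomous unpublished manuscript*

In Mathias's model of interactive teaching, a helpful teacher answers a learner's queries while an adversary adds correctly labeled examples to the answers. We study what interaction is worth for circuits with $n$ inputs and $s$ gates. We give a deterministic teacher and polynomial-time learner that use $O(s+n^2)$ equivalence queries, whatever the adversary adds. Our main result is a tradeoff between the number $r$ of rounds and the number $k$ of examples that the teacher may give per round, both fixed in advance. For $r\le n$, it suffices to take $k=2^{n/r}\,\mathrm{poly}(s)$. If one-way functions exist and $s=2^{\varepsilon n}$ for a fixed $\varepsilon>0$, then a polynomial-time learner needs $k>2^{n/r}/6$. If subexponentially secure one-way functions exist, then circuits of some fixed polynomial size take $\Theta(n/\log n)$ rounds of polynomially many examples. Our pairs work by encoding the target. We show that a broad family of adversaries can prevent this only by revealing the whole truth table, which proves a version of Mathias's conjecture on collusion.

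## 1. INTRODUCTION

A teacher who chooses examples freely can use them to spell out the target concept. Goldman and Mathias [7] discouraged this by letting an adversary add correctly labeled examples to the teacher's. Their teacher speaks only once. Mathias [18] made the model interactive and showed how to teach DNF formulas in it. He left three questions open. Is there a deterministic teacher/learner pair for circuits? Can interaction teach anything that a single batch cannot? And is it true, as he conjectured, that collusion can be prevented only by reducing the model to the teaching of a consistent learner?

We approach all three through one observation. To hide the teacher's choice of an example, the adversary must supply the other examples that the teacher might have chosen. A learner who can reply will then move the conversation to instances that it has not yet seen. Every act of concealment therefore uses up part of the instance space, and the question becomes how quickly the space runs out.

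We find that a round of $k$ examples shrinks the unseen part by a factor of about $k$. Up to a factor polynomial in the size of the target, the teacher can force this loss and the adversary need not lose more. The threshold is thus $k^r\approx 2^n$. Our results are as follows.

1. Circuits with $s$ gates can be taught deterministically with $O(s+n^2)$ equivalence queries. This is optimal for deterministic pairs when $n^2\le s\le 2^n/n$ (Theorem 1).
2. They can be taught in $r\le n$ rounds of $2^{n/r}\mathrm{poly}(s)$ examples (Theorem 2). If one-way functions exist, the exponent $n/r$ is optimal for polynomial-time learners, even randomized ones (Theorem 3). Under that assumption, interaction is strictly stronger than batch teaching, and no constant number of rounds captures its power.
3. Encoding remains possible against an adversary that also rewrites queries, secretly changes the Boolean basis at every query, and overrides all but one of every $w$ consecutive answers (Theorem 4).

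Two points about scope should be kept in mind. First, the teacher's budget is fixed before the session, as the size of a teaching set is in the batch model. Only the learner's running time may grow with the adversary's additions. Second, our pairs are valid under Mathias's formal definition, but they collude in his informal sense. Our lower bounds hold whether or not a pair colludes.

Section 2 reviews earlier work, and Sections 3 and 4 give the definitions. Section 5 treats equivalence queries and Section 6 proves the tradeoff. Section 7 considers stronger adversaries. We end with open problems.

## 2. PREVIOUS WORK

Goldman and Kearns [6] required the teacher to succeed with every consistent learner. Goldman and Mathias [7] allowed cooperating pairs and showed that deterministic query learning implies batch teaching. Lemma 4 below is an instance of their argument. Later work on collusion-free teaching [13, 17, 26] and on best-case counterexamples [14] mainly counts examples, whereas our concern is the learner's running time. Angluin and Kriķis [3] obstruct encoding differently, by hiding the learner's programming system from the teacher.

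The closest work is [18]. It obtains a *randomized* pair for circuits from the algorithm of Bshouty *et al.* [5]. Its appendix describes an encoding, due to Angluin, that survives added examples. There the number of queries grows with the additions, and the counters that label the examples must fit into $n/4$ bits. We take from her construction the goal of producing a short list of candidates. Our query bounds are independent of the adversary, even one that fills the instance space.

Trimbach and Littman [25] teach circuits approximately by filtering a sample in rounds. Medvedev *et al.* [19] encode a circuit in a training distribution. Neither model has an adversary that adds examples.

Our coding tools are known. Spreading the surviving messages evenly over the available symbols goes back to Shannon's work on zero-error feedback [22]. Decoding from dense sets is the subject of the extractor codes of Ta-Shma and Zuckerman [24]. Lemma 2 combines the codes of Parvaresh and Vardy [20], as analyzed by Guruswami, Umans, and Vadhan [10], with a standard hitting procedure [8]. We include its proof because we need a particular decoding time. Theorem 3 uses pseudorandom truth tables in the manner of Razborov and Rudich [21].

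## 3. PRELIMINARIES

The instance space is $X=\{0,1\}^n$, ordered lexicographically. Logarithms are base two. Circuits have fan-in at most two, and $s\ge n$ is a bound on the number of gates. Such a circuit has a description of $b=O(s\log s)$ bits. We read a malformed description as the constant 0. Since every polynomially evaluatable class has polynomial-size circuits, our upper bounds extend to all such classes, with circuits as hypotheses.

The *halving algorithm* [2, 15] maintains a list of circuits and proposes their majority vote. Given a counterexample, it deletes the circuits that err on it. This removes at least half of the list.

We use four published facts.

**Fact 1** (expander walks [1, 12]). There is a positive integer $c$ with the following property. For all $\ell,t\ge1$, a polynomial-time map sends strings of length $2\ell+ct$ to sequences of $t+1$ strings of length $2\ell$. For every $B\subseteq\{0,1\}^{2\ell}$ of density at most $1/2$, at most a $2^{-t/2}$ fraction of the inputs give a sequence lying entirely in $B$.

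**Fact 2** [4, 23]. Over finite fields of characteristic two, one can construct an irreducible polynomial of given degree, and find all roots of a given nonzero polynomial, deterministically. The time is polynomial in the degree and the logarithm of the field size.

**Fact 3** [16]. Every Boolean function of $\ell$ variables has a circuit with $O(2^\ell/\ell)$ gates.

**Fact 4** [9, 11]. Suppose there are one-way functions, by which we always mean functions secure against polynomial-size circuits. Then there is a family of functions $\{0,1\}^\kappa\to\{0,1\}$, each with a circuit of $\kappa^{c_0}$ gates, whose random member no polynomial-size oracle circuit distinguishes from a random function with nonnegligible advantage. If the one-way functions are subexponentially secure, then for some $\gamma>0$ and all large $\kappa$, circuits of size $2^{\kappa^\gamma}$ have advantage at most $2^{-\kappa^\gamma}$.

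## 4. THE TEACHING MODEL

### 4.1. *Defining the Model*

The teacher knows the target $f$ and is computationally unbounded, as is the adversary. A *round* has three steps.

1. The learner sends a request, which may be any string. The adversary may add other requests.
2. The teacher answers each request with at most $k$ examples labeled by $f$, where $k\ge1$.
3. The adversary gives the learner a set of correctly labeled examples that includes the teacher's.

A teacher and learner form an *$(r,k)$-pair* if, for every target and every adversary, the learner outputs a circuit equivalent to $f$ after at most $r$ rounds. Unless we say otherwise, both know $n$, $s$, $r$ and $k$.

Let $N$ be the number of distinct instances that the learner receives, or 1 if it receives none. The learner is *polynomial-time* if it runs in time polynomial in $n,s,r,k$ and $N$. We write $S$ for the set of instances seen so far. The teachers that we construct keep no memory, so added requests can do nothing except produce added examples.

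A batch pair in the sense of [7] is a $(1,k)$-pair. An equivalence query of [18] is a round with $k=1$, since that model signals "yes" by the absence of a counterexample from the answer set.

Conversely, a round can be carried out with $2k$ simultaneous equivalence queries. For each $i\le k$, the learner writes its request and the number $i$ into unused gates of two circuits, one for each constant function. The teacher's $i$th example is a counterexample to exactly one of them and is returned as the answer to that query. Every other query gets an arbitrary legal answer, which we count among the additions.

### 4.2. *Collusion*

Suppose that the teacher holds a string $m$. We say that $m$ is *transmitted* if the learner computes, in time polynomial in $n$, $|m|$ and $N$, a list containing $m$. One cannot ask for more than a list, because the adversary can imitate a teacher holding another string. A list is enough for teaching: if $m$ describes the target, the halving algorithm finishes the job.

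Mathias's conjecture is informal, so we state our reading of it. For the class of all circuits, the only sample that teaches every consistent learner is the entire truth table. We say that the conjecture holds for a family of adversaries if some pair, using polynomially many queries, ensures the following against each of them:

> *Either a description of the target is transmitted, or the learner is shown all of $X$.*

The family must be restricted somehow. An adversary that may always replace the teacher's answer gives Angluin's model [2], in which there is neither collusion nor teaching.

## 5. TEACHING CIRCUITS WITH EQUIVALENCE QUERIES

### 5.1. *The Teacher/Learner Pair*

The procedure in Fig. 1 transmits $m\in\{0,1\}^b$ in pieces of $j$ bits, with one example per round. We pad $m$ so that $j$ divides $b$. The learner keeps a sorted list $\Lambda$ of possible prefixes, all of the same length.

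```
1. Λ ← {empty string}
2. While S ≠ X, Λ ≠ ∅, and the strings in Λ are shorter than b
3.     If |Λ| ≤ 2^n, replace Λ by all j-bit extensions of its members
4.     Deal the members of Λ, in order and cyclically,
           to the instances of X \ S
5.     Send the request (Λ, S) and receive a set A of examples
6.     Keep the members of Λ that were dealt to instances of A
7.     Add the instances of A to S
```

**FIG. 1.** The learner. The teacher repeats the deal and returns the instance that holds a prefix of $m$.

### 5.2. *Analysis*

**THEOREM 1.** *There is a deterministic pair, with a polynomial-time learner that need not know $s$, that teaches every circuit with $s$ gates using $O(s+n^2)$ equivalence queries. If $n^2\le s\le 2^n/n$, then every deterministic pair needs $\Omega(s)$ equivalence queries, regardless of running time.*

We first analyze the procedure.

**LEMMA 1.** *The procedure of Fig. 1 stops within $b/j+2^{j+1}n$ rounds, and at all times*
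$$|\Lambda|\le\min\{2^{n+j},\;2^{2j+1}N\}.$$
*These bounds hold for any teacher. With the teacher described, $\Lambda$ always contains a prefix of $m$.*

*Proof.* The last claim holds because the teacher's example is always delivered. The bound $|\Lambda|\le2^{n+j}$ follows from the test in line 3.

Consider a round in which $L$ strings are dealt to $u$ unseen instances, of which $a$ are then revealed. Call the round *heavy* if $a\ge u/2^{j+1}$. After $2^{j+1}n$ heavy rounds, at most $2^ne^{-n}<1$ instances are unseen. Hence there are no more heavy rounds than that.

In a round that is not heavy, the number of surviving strings is at most
$$a\lceil L/u\rceil\le\max\{a,\;2aL/u\}\le 2^n.$$
Thus every round that fails to extend the strings follows a heavy round. At most $b/j$ rounds extend them, which gives the bound on rounds.

If $N>2^{n-j-1}$, then $2^{n+j}<2^{2j+1}N$ and we are done. Otherwise $u\ge2^{n-1}\ge2^jN$ throughout. By induction, each round starts with at most $N$ strings and deals at most $2^jN$. No instance then holds two strings, so at most $N$ survive. ∎

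*Proof of Theorem 1.* Suppose first that $s\ge n^2$ is known. Let $m$ be the first description of a circuit for $f$ with at most $s$ gates, and let $j=\lceil(\log s)/2\rceil$. Then $b/j=O(s)$ and $2^{j+1}n\le4s$. By Lemma 1, the procedure takes $O(s)$ rounds and polynomial time.

If it ends with $S=X$, the learner outputs a circuit for the truth table. It has time to do so because $N=2^n$. Otherwise it runs the halving algorithm on $\Lambda$, using at most $n+j+1$ further queries.

If $s$ is unknown, the learner tries the bounds $n^2,2n^2,4n^2,\ldots$, naming the current one in its requests. It moves to the next bound when its list becomes empty. It stops only on a "yes" or with the full truth table, so its output is correct. The numbers of queries form a geometric series with sum $O(s+n^2)$.

For the lower bound, let $B$ be a subcube of dimension $\ell$. By Fact 3, every function that vanishes outside $B$ has at most $c_12^\ell/\ell+2n$ gates, for a constant $c_1\ge1$. Choose the largest $\ell\le n$ for which this is at most $s$. In the stated range we have $\ell<n$, so $2^\ell/\ell=\Omega(s)$.

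Let the adversary add all of $X\setminus B$ to every answer. The learner then receives one of at most $2^{\ell+1}+1$ sets in each round. It must distinguish $2^{2^\ell}$ targets, so it needs at least $2^\ell/(\ell+2)=\Omega(s)$ rounds. ∎

## 6. ROUNDS VERSUS EXAMPLES

The preceding pair consults the learner after every few bits. We now ask how rarely this can be done.

### 6.1. *The Upper Bound*

**THEOREM 2.** *For every $1\le r\le n$, circuits with $s$ gates have a deterministic $(r,k)$-pair with a polynomial-time learner and*
$$k=2^{n/r}\,\mathrm{poly}(s).$$
*The polynomials do not depend on $r$.*

The learner will decode from the instances that it has *not* received, since these are certainly not the teacher's. We need a code for which a small fraction of such instances is enough.

**LEMMA 2.** *For $b,\ell\ge1$ and $0<\delta\le1/2$, there are explicit sets $E(m)\subseteq\{0,1\}^\ell$, one for each $m\in\{0,1\}^b$, of size at most $\mathrm{poly}(b,\ell)/\delta$, with the following property. Given any $Z\subseteq\{0,1\}^\ell$ of density at least $\delta$, one can compute in deterministic time $\mathrm{poly}(b,2^\ell)$ a list containing every $m$ with $E(m)\cap Z=\varnothing$.*

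*Proof.* Let $g=\lceil2/\delta\rceil$. If $g>2^\ell$, take $E(m)=\{0,1\}^\ell$. Otherwise fix distinct $\xi_1,\ldots,\xi_g\in GF(2^\ell)$. To a pair $(\alpha,\beta)$ of field elements associate the points $\alpha\xi_i+\beta$, for $i\le g$. For a random pair these points are uniform and pairwise independent. By Chebyshev's inequality, they all miss $Z$ with probability at most $1/(g\delta)\le1/2$.

Let $C=2c+4$, with $c$ as in Fact 1, and let $p$ be the least integer with $2^p>b\ell$. Put
$$a=\lceil\ell/p\rceil,\qquad q=2^{2Cp},\qquad d=2^{(2C-1)p},\qquad t=4pa.$$
Then $q=\mathrm{poly}(b,\ell)$ and $q^a\le2^{2C(\ell+p)}=\mathrm{poly}(b,2^\ell)$.

An element $\sigma\in GF(q)^a$ has $2Cpa=(c+2)t\ge2\ell+ct$ bits. By Fact 1 it specifies $t+1$ pairs $(\alpha,\beta)$. Let $G(\sigma)$ be the set of all points associated with these pairs. Call $\sigma$ *possible* if $G(\sigma)\cap Z=\varnothing$. The number of possible $\sigma$ is at most
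$$q^a2^{-t/2}=2^{(2C-2)pa}<d^a. \tag{1}$$

Fix an irreducible polynomial $I(Y)$ of degree $b$ over $GF(q)$. Let $P(Y)$ be the polynomial of degree less than $b$ whose coefficients are the bits of $m$, and let $P_i=P^{d^i}\bmod I$. Define
$$E(m)=\bigcup_{y\in GF(q)}G\bigl(P_0(y),\ldots,P_{a-1}(y)\bigr).$$
This set has at most $q(t+1)g$ elements, as required.

To decode, enumerate the possible $\sigma$. By (1), linear algebra gives a nonzero polynomial $Q$ in $a$ variables, of degree less than $d$ in each, that vanishes on all of them.

Suppose that $E(m)\cap Z=\varnothing$. Then $Q(P_0(Y),\ldots,P_{a-1}(Y))$ vanishes at every point of $GF(q)$. Its degree is less than $adb\le\ell bd<q$, so it is the zero polynomial. Reducing modulo $I$, we see that $P$, as an element of the field $GF(q)[Y]/(I)$, is a root of
$$Q^*(W)=Q\bigl(W,W^d,\ldots,W^{d^{a-1}}\bigr).$$
Distinct monomials of $Q$ give distinct powers of $W$. Hence $Q^*$ is nonzero and has degree less than $d^a$. By Fact 2 we can list its roots within the stated time. ∎

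Time $2^{O(n)}$ is available only when the adversary has added very many examples. The teacher therefore encodes at every scale, and the learner selects a scale that it can afford.

**LEMMA 3.** *Let $U$ be the set of unseen instances of a given subcube, and suppose that it is nonempty. For $0<\delta\le1/2$ and $m\in\{0,1\}^b$, there is a set $T(m,U)\subseteq U$ of size at most $\mathrm{poly}(b,n)/\delta$ with the following property. If the learner receives $A\supseteq T(m,U)$ and $|U\setminus A|\ge\delta|U|$, then $m$ is transmitted.*

*Proof.* For $1\le\ell\le n$, let $U_\ell$ consist of the first $\min\{2^\ell,|U|\}$ elements of $U$. Let $\pi_\ell$ deal $\{0,1\}^\ell$ cyclically onto $U_\ell$. Every element of $U_\ell$ has at least $2^{\ell-1}/|U_\ell|$ preimages. Let $E_\ell$ be the code of Lemma 2 with parameters $\ell$ and $\delta/2$, and put
$$T(m,U)=\bigcup_{\ell=1}^n\pi_\ell(E_\ell(m)).$$

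The learner takes $\ell=\min\{n,\lceil\log(2|A|)\rceil\}$. Either $U_\ell=U$, or $|U_\ell|=2^\ell\ge2|A|$. In both cases at least a $\delta$ fraction of $U_\ell$ lies outside $A$. Therefore $Z=\pi_\ell^{-1}(U_\ell\setminus A)$ has density at least $\delta/2$, and it is disjoint from $E_\ell(m)$. Since $2^\ell\le4N$, constructing $Z$ and decoding take time $\mathrm{poly}(b,n,N)$. ∎

**LEMMA 4.** *If the learner has a list $\Lambda$ containing a circuit for $f$, then one more round with at most $\log|\Lambda|$ examples identifies $f$. The learner's time is polynomial in $N$ and the total length of the list.*

*Proof.* The learner sends $\Lambda$. The teacher runs the halving algorithm on it, always using the least counterexample in $X$, and returns the counterexamples used. There are at most $\log|\Lambda|$ of them.

The learner runs the same algorithm, always using the least counterexample in the set it receives. By induction the two runs coincide, because at each step that set contains the least counterexample in $X$. Both runs end with a hypothesis equivalent to $f$. ∎

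*Proof of Theorem 2.* Let $m$ be the first description of a circuit for $f$, and let $\delta=2^{-\lceil n/r\rceil}$. In each of the first $r-1$ rounds, the learner sends $S$ and the teacher returns $T(m,X\setminus S)$. If ever $S=X$, the learner outputs the truth table.

Suppose that one of these rounds leaves at least a $\delta$ fraction of the previously unseen instances unseen. The learner can detect this by counting. It obtains a list by Lemma 3 and finishes in the next round by Lemma 4. The list has size $\mathrm{poly}(s,2^n)$, so that round needs only $O(n+\log s)$ examples.

Otherwise at most $2^n\delta^{r-1}\le2^{n/r}$ instances are unseen after $r-1$ rounds. The teacher sends all of them in round $r$. ∎

In particular, two rounds of $\mathrm{poly}(s)$ examples suffice unless the adversary reveals more than half of $X$. To see this, run the same pair with $\delta=1/2$.

### 6.2. *The Lower Bound*

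In this section the teacher may have memory, both parties may be randomized, and the learner need only succeed with probability $1/2$ against each target and adversary.

**THEOREM 3.** *Suppose that one-way functions exist. Fix $0<\varepsilon\le1$ and a polynomial-time learner. For all large $n$ and all $r$, if this learner belongs to an $(r,k)$-pair for circuits with $s=\lfloor2^{\varepsilon n}\rfloor$ gates, then*
$$k>2^{n/r}/6.$$
*If subexponentially secure one-way functions exist, the same holds with $s=n^{c_2}$, for a constant $c_2$ that does not depend on the learner.*

Let $\lambda\ge1$ and $\rho\ge2$ be integers with $\lambda(\rho k)^r\le2^n$, and put $u_t=\lambda(\rho k)^{r-t}$. Fix a set $H_0$ of $u_0$ instances.

In round $t$ of the *teacherless experiment*, we choose a uniformly random subset $H_t\subseteq H_{t-1}$ of size $u_t$. The learner receives all examples outside $H_t$, in sorted order, and its request is ignored. If the learner halts early, we still draw the remaining sets.

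**LEMMA 5.** *There is an adversary with the following property. In round $t$ it delivers exactly the examples outside a set $H_t\subseteq H_{t-1}$ of size $u_t$. For every target, every teacher, and every event $\mathcal E$ determined by the learner's coins and $H_1,\ldots,H_r$,*
$$\Pr_{\text{teacherless}}[\mathcal E]\;\ge\;(1-1/\rho)^r\,\Pr_{\text{real}}[\mathcal E].$$

*Proof.* The adversary adds no requests. In round $t$ it takes the first $k$-element set $K_t\subseteq H_{t-1}$ that contains all the teacher's instances lying in $H_{t-1}$. It chooses $H_t$ uniformly among the $u_t$-element subsets of $H_{t-1}\setminus K_t$. This is possible because $u_{t-1}\ge2ku_t\ge k+u_t$. All of the teacher's examples are delivered, so the adversary is legal.

Fix the coins of the teacher and the learner. A sequence $H_1,\ldots,H_r$ that can occur in the real session has probability $\prod_t\binom{u_{t-1}-k}{u_t}^{-1}$ there. In the teacherless experiment it has probability $\prod_t\binom{u_{t-1}}{u_t}^{-1}$. The ratio of the second to the first is
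$$\prod_{t=1}^r\binom{u_{t-1}-k}{u_t}\Big/\binom{u_{t-1}}{u_t}.$$
The $t$th factor is the probability that a random $u_t$-element subset avoids $k$ given points. By a union bound it is at least $1-ku_t/u_{t-1}=1-1/\rho$. Summing over sequences and averaging over the coins proves the lemma. ∎

*Proof of Theorem 3.* Suppose that $k\le2^{n/r}/6$. Then $r\le n$ and $k\le 2^n$. Take $\rho=2$ and $\lambda=r+2$. Since $r+2\le3^r$, we have $\lambda(2k)^r\le(6k)^r\le2^n$, so Lemma 5 applies.

We define a test on functions $F:X\to\{0,1\}$. Run the teacherless experiment with labels from $F$, and reject if the learner exceeds its time bound. Accept if its output agrees with $F$ on $H_r$. The test takes time $2^{O(n)}$. It never runs the teacher, so the teacher's computing power does not matter.

If $F$ has a circuit with $s$ gates, the learner succeeds in the real session with probability at least $1/2$. By Lemma 5, the test accepts with probability at least $2^{-r-1}$.

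If $F$ is uniformly random, its $r+2$ values on $H_r$ are independent of everything that the learner sees. The test then accepts with probability at most $2^{-r-2}$. Its advantage is thus at least $2^{-r-2}\ge2^{-n-2}$.

Take the functions of Fact 4 with $\kappa=\lfloor s^{1/c_0}\rfloor$, and fix all but $n$ of their inputs to zero. They have circuits with at most $s$ gates. When $s=\lfloor2^{\varepsilon n}\rfloor$, our test has size $\mathrm{poly}(\kappa)$ and advantage $1/\mathrm{poly}(\kappa)$. This is impossible for large $n$.

Under the subexponential assumption, take $\kappa=n^{\lceil2/\gamma\rceil}$ and $s=\kappa^{c_0}$. Tests of size $2^{n^2}$ then have advantage at most $2^{-n^2}$, which is again a contradiction. ∎

The proof applies to any class that contains these pseudorandom functions. Note also that when $s=2^{\varepsilon n}$, the adversary adds only polynomially many examples in terms of $s$.

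### 6.3. *Consequences*

**COROLLARY 1.** *The following hold for polynomial-time learners.*

*(a) If one-way functions exist, circuits cannot be taught in any constant number of rounds with $\mathrm{poly}(s)$ examples per round. In particular, they are teachable in the model of [18] but not in that of [7].*

*(b) If one-way functions exist, then for every fixed $r$ there is an $\varepsilon>0$ such that, at size $2^{\varepsilon n}$, teaching in $r+1$ rounds takes fewer examples than teaching in $r$ rounds by a factor $2^{\Omega(n)}$.*

*(c) If subexponentially secure one-way functions exist, then teaching circuits of size $n^{c_2}$ with polynomially many examples per round takes $\Theta(n/\log n)$ rounds.*

*Proof.* For (a), if $k\le s^d$, apply Theorem 3 with $\varepsilon<1/(rd)$. Theorem 1 supplies the interactive pair. For (b), compare the upper bound $2^{n/(r+1)+O(\varepsilon n)}$ with the lower bound $2^{n/r}/6$. For (c), Theorem 3 gives $r>n/\log(6k)$, and Theorem 2 with $r=\lceil n/\log n\rceil$ gives $k=\mathrm{poly}(n)$. ∎

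For collusion itself, the same threshold holds without any assumption.

**COROLLARY 2.** *In $r\le n$ rounds of $2^{n/r}\mathrm{poly}(b,n)$ examples, a teacher can ensure that a given $b$-bit string is transmitted or that all of $X$ is shown. On the other hand, suppose that $k\le2^{n/r}/\rho$ for an integer $\rho\ge2$. Then an adversary can withhold an instance throughout the session and keep the learner's view within statistical distance $r/\rho$ of a distribution that does not depend on the teacher.*

*Proof.* The first claim follows from the proof of Theorem 2, whose transmission step works for any $m$. The second is Lemma 5 with $\lambda=1$, since $1-(1-1/\rho)^r\le r/\rho$. ∎

## 7. VARIATIONS OF THE MODEL

The procedure of Section 5 proves the conjecture of Section 4.2 for adversaries that only add queries and examples. One might hope to defeat it by cleaning the queries or, as Mathias tried, by changing the basis. We now allow both, and more.

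In this section all queries are equivalence queries. A *$w$-strong* adversary may add queries and examples, and may also do the following.

1. It may erase the teacher's memory and show the teacher only the truth tables of the hypothesis and the target.
2. At each query it may secretly permute and complement the variables of both truth tables. It then translates the answer back.
3. It may replace the teacher's answer by any other legal answer, provided that the teacher's answer is delivered for at least one of any $w$ consecutive queries of the learner.

**THEOREM 4.** *For known $s$ and $w$, there is a deterministic pair that teaches circuits with $s$ gates against every $w$-strong adversary. It uses $w\cdot\mathrm{poly}(s)$ equivalence queries, and the learner's time is polynomial in $s$, $w$ and $N$. In every session, either a description of the target is transmitted or all of $X$ is shown.*

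*Proof.* We may assume that $s\le2^{2n}$ and that $n$ is large, since for bounded $n$ the learner can list a circuit for every function.

We first show how a hypothesis can carry a set $R\subseteq\{0,1\}^{n-7}$ together with the learner's basis. Let $z_i=1^i0^{n-i}$ for $0\le i\le n$, and let $z_*=0010^{n-3}$. Let $h_R$ be true exactly on these points and on the points
$$000111\,y\,\mathrm{parity}(y),\qquad y\in R.$$
It has a circuit of size $O(n(n+|R|))$.

Fewer than half of all instances satisfy $h_R$. The teacher can therefore find the image of this set from either $h_R$ or its complement, by taking the smaller side.

In the subgraph of the cube induced by the set, the points that come from $R$ are isolated. The others form the path $z_*,z_0,z_1,\ldots,z_n$, whose edges have directions $3,1,2,3,4,\ldots,n$. Only when the path is read from $z_*$ are its first and fourth edges parallel. These properties survive any permutation and complementation of the variables. The teacher thus identifies the images of $z_0,\ldots,z_n$, which determine the change of basis. It recovers both $R$ and $f$ in the learner's basis. Let $m$ be the first description of a circuit for $f$ in that basis.

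Divide $X$ into 256 subcubes according to the first eight bits. The learner treats them in turn. While the current subcube $B$ has a nonempty unseen part $U$, it requests each element of the set $T(m,U)$ of Lemma 3, with $\delta=1/2$. The set $U$ is held fixed during this batch of requests.

A request for the $i$th element consists of $B$, $B\setminus U$ and $i$, and is written into $R$ as follows. The strings of $R$ that begin with 0 list the last $n-8$ bits of the members of $B\setminus U$. The strings that begin with 1 mark the positions of the ones in an $O(n)$-bit encoding of $(B,i)$.

The learner asks $h_R$ a total of $w$ times in a row, and then asks its complement $w$ times. The requested instance is a counterexample to one of these hypotheses. The teacher returns it for all $w$ copies of that query, so it is delivered at least once. Every other query gets an arbitrary legal answer.

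By Lemma 3, each batch either transmits $m$ or reveals more than half of $U$. After at most $256n$ batches, $m$ has been transmitted or all of $X$ has been shown. In the first case the learner runs the halving algorithm on its list. This takes $O(n+\log s)$ further queries and works with any legal counterexamples. ∎

## 8. CONCLUDING REMARKS

Assuming one-way functions, $r$ rounds of interaction reduce the cost of teaching circuits from the size of the truth table to its $r$th root, up to a polynomial in the circuit size, and no further. Without any assumption, the same threshold marks the point at which an adversary that adds examples can no longer hide the teacher's choices.

Several questions remain. We have not determined the best dependence on $s$ in Theorem 2. We do not know whether, for every fixed $r\ge 2$, some class can be taught with polynomially many examples in $r+1$ rounds but not in $r$ rounds. Finally, our results do not decide whether circuits have a deterministic pair that withstands the adversary and is also free of collusion in Mathias's informal sense.

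## REFERENCES

1. M. Ajtai, J. Komlós, and E. Szemerédi, Deterministic simulation in LOGSPACE, *in* "Proc. 19th STOC," 1987.
2. D. Angluin, Queries and concept learning, *Mach. Learning* **2** (1988).
3. D. Angluin and M. Kriķis, Learning from different teachers, *Mach. Learning* **51** (2003).
4. E. R. Berlekamp, Factoring polynomials over large finite fields, *Math. Comp.* **24** (1970).
5. N. H. Bshouty, R. Cleve, R. Gavaldà, S. Kannan, and C. Tamon, Oracles and queries that are sufficient for exact learning, *J. Comput. System Sci.* **52** (1996).
6. S. A. Goldman and M. J. Kearns, On the complexity of teaching, *J. Comput. System Sci.* **50** (1995).
7. S. A. Goldman and H. D. Mathias, Teaching a smarter learner, *J. Comput. System Sci.* **52** (1996).
8. O. Goldreich, A sample of samplers, ECCC Report TR97-020, 1997.
9. O. Goldreich, S. Goldwasser, and S. Micali, How to construct random functions, *J. ACM* **33** (1986).
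10. V. Guruswami, C. Umans, and S. Vadhan, Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes, *J. ACM* **56** (2009).
11. J. Håstad, R. Impagliazzo, L. A. Levin, and M. Luby, A pseudorandom generator from any one-way function, *SIAM J. Comput.* **28** (1999).
12. S. Hoory, N. Linial, and A. Wigderson, Expander graphs and their applications, *Bull. Amer. Math. Soc.* **43** (2006).
13. D. Kirkpatrick, H. U. Simon, and S. Zilles, Optimal collusion-free teaching, *in* "Proc. ALT," 2019.
14. A. Kumar, Y. Chen, and A. Singla, Teaching via best-case counterexamples in the learning-with-equivalence-queries paradigm, *in* "Proc. NeurIPS," 2021.
15. N. Littlestone, Learning quickly when irrelevant attributes abound, *Mach. Learning* **2** (1988).
16. O. B. Lupanov, A method of circuit synthesis, *Izv. VUZ Radiofiz.* **1** (1958).
17. F. Mansouri, Y. Chen, A. Vartanian, X. Zhu, and A. Singla, Preference-based batch and sequential teaching, arXiv:2010.10012, 2020.
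18. H. D. Mathias, A model of interactive teaching, *J. Comput. System Sci.* **54** (1997), 487–501.
19. M. Medvedev, I. Attias, E. Cornacchia, T. Misiakiewicz, G. Vardi, and N. Srebro, Positive distribution shift as a framework for understanding tractable learning, arXiv:2602.08907, 2026.
20. F. Parvaresh and A. Vardy, Correcting errors beyond the Guruswami–Sudan radius in polynomial time, *in* "Proc. 46th FOCS," 2005.
21. A. A. Razborov and S. Rudich, Natural proofs, *J. Comput. System Sci.* **55** (1997).
22. C. E. Shannon, The zero error capacity of a noisy channel, *IRE Trans. Inform. Theory* **2** (1956).
23. V. Shoup, New algorithms for finding irreducible polynomials over finite fields, *Math. Comp.* **54** (1990).
24. A. Ta-Shma and D. Zuckerman, Extractor codes, *IEEE Trans. Inform. Theory* **50** (2004).
25. C. Trimbach and M. Littman, Teaching with IMPACT, arXiv:1903.06209, 2019.
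26. S. Zilles, S. Lange, R. Holte, and M. Zinkevich, Models of cooperative teaching and learning, *J. Mach. Learn. Res.* **12** (2011).
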